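# Optimal complexity of monotone inclusions and their viscosity solutions in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many operator and resolvent evaluations a deterministic method needs for the inclusion $0\in Ax+Bx$ in $\mathbb R^d$, $d\ge3$, where $A$ is monotone and Lipschitz and $B$ is maximal monotone. For normalized problems and small $\varepsilon$, the answer is $d\ln(1+s/d)$, up to factors independent of $d$ and $\varepsilon$. Here $s=1/\varepsilon$ for a point with residual $\varepsilon$. For a point within $\varepsilon$ of the viscosity solution, under an error bound with exponent $\gamma\in(0,1]$ and constant $K\ge2$, we have $s=(K/\varepsilon^2)^{1/\gamma}$. The upper bounds are attained by a Tseng type cutting plane method that is given the problem constants; arithmetic work is not counted. The lower bounds convert an adversary for nonsmooth convex minimization into a firmly nonexpansive operator. Formulas of the same form are proved for hierarchical variational inequalities and convex minimization.

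*Key words and phrases.* Monotone inclusion problem, Tseng method, viscosity solution, cutting planes, oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone and Lipschitz, and let $B:H\to2^H$ be maximal monotone. We study the problem of finding $x\in H$ with

$$0\in Ax+Bx, \tag{1.1}$$

and write $\Omega$ for its solution set.

In 2000, Tseng [21] proved weak convergence of the iteration

$$w_n=J^B_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=w_n-\lambda_n(Aw_n-Ax_n). \tag{1.2}$$

In the same year, Moudafi [13] used a contraction $f$ to make fixed point iterations converge strongly. The limit is the *viscosity solution*, the unique point $p=P_\Omega f(p)$.

In 2024, Petrot, Khonchaliew and Suwannaprapa [17] combined these ideas with inertia and relaxation:

$$\begin{aligned}z_n&=x_n+\mu_n(x_n-x_{n-1}),\qquad w_n=J^B_{\lambda_n}(z_n-\lambda_nAz_n),\\ x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\delta_n\big(w_n-\lambda_n(Aw_n-Az_n)\big).\end{aligned} \tag{1.3}$$

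They proved that $x_n\to p$ under suitable control conditions, and searched experimentally for parameters that reduce the iteration count. Behind that search lies the question of how few evaluations any method can use. Their iteration counts are far larger than the dimension, and in that range dimension-free lower bounds give no information.

Two kinds of bounds are known for the residual. Anchored methods reach residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations [20, 22], which is optimal when the dimension $d$ is at least of order $1/\varepsilon$ [7, 16]. On the other hand, Huang, Khachiyan and Sikorski [10] used cutting planes to obtain $O(d\ln(1/\varepsilon))$ evaluations for nonexpansive mappings of $\mathbb R^d$.

For the selection of a particular solution, polynomial rates are available under error bounds or in terms of gap functions [2, 6, 18]. Without regularity, accurate selection is intractable for zero-respecting first-order methods [23].

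In this paper we prove matching upper and lower bounds for all $d\ge3$ and all tolerances at most $2^{-14}$. For each of the following normalized tasks, the deterministic oracle complexity has the order

$$\Psi_d(s):=d\ln(1+s/d).$$

| Task | $s$ | Theorem |
|---|---|---|
| Residual $\varepsilon$ in (1.1) | $1/\varepsilon$ | 3.1 |
| Distance $\varepsilon$ from $p$, under a Hölder error bound | $(K/\varepsilon^2)^{1/\gamma}$ | 3.2 |
| Variational inequality over $\Omega$, tolerances $\varepsilon_1\le\varepsilon_2$ | $1/(\varepsilon_1\varepsilon_2)$ | 4.1 |
| Lipschitz convex minimization | $\varepsilon^{-2}$ | 4.2 |
| Smooth convex minimization | $\varepsilon^{-1/2}$ | 4.2 |

In particular, the better of the two known residual bounds is not optimal. For $1/\varepsilon=d\ln d$ both have order $d\ln d$, whereas the true order is $d\ln\ln d$. Moreover, on well-conditioned problems with $\varepsilon\le1/d$, approximating the viscosity solution can cost a factor of order $d$ more than approximating some solution (Remark 3.2).

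## 2. Preliminaries

From now on $H=\mathbb R^d$. We use standard facts about monotone operators from [3]. The resolvent $J^B_\lambda=(I+\lambda B)^{-1}$ is firmly nonexpansive, $A+B$ is maximal monotone, and $\Omega$ is closed and convex. A maximal monotone operator has a zero if it is strongly monotone or has bounded domain.

A *method* is a deterministic procedure that knows $d$, the tolerance and the constants defining the problem class. Each *call* returns one of $Ax$, $J^B_\lambda x$ or $f(x)$, for $x$ and $\lambda$ of its choice. All other computation is free, and no linear span condition is imposed. The *complexity* of a task is the least $N$ such that some method solves every problem in the class with at most $N$ calls.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. We put $\varepsilon_0=2^{-14}$.

Concavity and the inequality $1+x^3\le(1+x)^3$ give, for $s>0$ and $a\ge1$,

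$$\begin{gathered}(\ln2)\min\{s,d\}\le\Psi_d(s)\le s,\qquad \Psi_d(as)\le a\Psi_d(s),\\ \Psi_d\big(s\max\{1,s/d\}^2\big)\le3\Psi_d(s).\end{gathered} \tag{2.1}$$

**Lemma 2.1** (Grünbaum's inequality; see [12]). *A closed half-space containing the barycenter of a log-concave probability density has probability at least $1/e$.*

**Lemma 2.2** ([4]). *Let $g$ be convex with $1$-Lipschitz gradient, and let $C$ be nonempty, closed and convex.*

*(i) If $y^+=P_C(x-\nabla g(x))$ and $v=x-y^+$, then*
$$g(q)\ge g(y^+)+\langle v,q-x\rangle+\tfrac12\|v\|^2,\qquad\forall q\in C.$$

*(ii) If $g$ attains its minimum over $C$ in the unit ball, then $k$ accelerated projected gradient steps from the origin give $y\in C$ with $g(y)-\min_Cg\le2/(k+1)^2$.*

**Lemma 2.3.** *Let $d\ge3$ and $s\ge\Lambda\ge2$. There are integers $1\le m\le d-2$ and $J\ge0$ with*
$$m\Lambda^{J+1}\le s,\qquad m(J+1)\ge\Psi_d(s)/(9\Lambda).$$

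*Proof.* Take $m=\min\{d-2,\lfloor s/\Lambda\rfloor\}$ and $J+1=\lfloor\log_\Lambda(s/m)\rfloor$. If $m=\lfloor s/\Lambda\rfloor$, then $m\ge s/(2\Lambda)$ and (2.1) applies. Otherwise $m\ge d/3$, and
$$\ln(1+s/d)\le\ln(1+\Lambda^{J+2})\le3(J+1)\ln\Lambda.\qquad\square$$

## 3. Main results

We begin with an algorithm for $0\in Gx+Bx$, where $G$ is $L$-Lipschitz and $\mu$-strongly monotone. It will be applied to regularizations of (1.1). For a nonempty compact convex set $X$ and a given $\delta>0$, put

$$W_X(y)=\exp\big(-2\operatorname{dist}(y,X)^2/\delta^2\big),\qquad Z(X)=\int_{\mathbb R^d}W_X(y)\,dy.$$

The function $W_X$ is log-concave. We write $Z_*$ for the value of $Z$ on a singleton.

**Algorithm 3.1.** *Given $z\in\mathbb R^d$ and $R,\eta>0$, set $\delta=\eta\sqrt{\mu/L}$ and $\lambda=1/(2L)$. Let $X_0$ be the closed ball with center $z$ and radius $R$. For $n=1,2,\dots$, perform the following steps.*

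1. *If $R^2/\delta^2\le d$, let $x_n=z-\delta\sum_{i<n}e_i$. Otherwise let $x_n$ be the barycenter of $W_{X_{n-1}}$.*
2. *Compute*
$$w_n=J^B_\lambda(x_n-\lambda Gx_n),\qquad v_n=(x_n-w_n)/\lambda+Gw_n-Gx_n.$$
*If $v_n=0$, return $w_n$. Otherwise put $e_n=v_n/\|v_n\|$.*
3. *Put $X_n=\{y\in X_{n-1}:\langle e_n,x_n-y\rangle\ge\delta\}$.*
4. *If $X_n=\emptyset$, choose $\theta_i\ge0$ with $\sum_{i\le n}\theta_i=1$ and*
$$\max_{y\in X_0}\sum_{i\le n}\theta_i\langle e_i,x_i-y\rangle<\delta, \tag{3.1}$$
*and return $\sum_{i\le n}\theta_iw_i$.*

The weights exist by the minimax theorem, since $X_n=\emptyset$ means that $\max_{y\in X_0}\min_{i\le n}\langle e_i,x_i-y\rangle<\delta$.

The first rule in Step 1 is the classical perceptron update, and the second modifies the center of gravity method [15]. Up to scaling, $Z$ is Hadwiger's integral for the Wills functional [9]. Volumes of enlarged localization sets were used as potentials in [11]. Cuts from approximate proximal steps go back to [19], and (3.1) is an accuracy certificate in the sense of [14].

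We consider (1.1) under the following assumptions, in which the units of length and of the operators have been normalized.

- **(A1)** $A$ is monotone and $1$-Lipschitz, and $B$ is maximal monotone.
- **(A2)** $\Omega$ meets the closed unit ball.
- **(A3)** $f$ is a contraction with coefficient $\kappa\in[0,1)$, and $p=P_\Omega f(p)$ satisfies $\|p\|\le1$ and $\|f(p)-p\|\le1-\kappa$.
- **(A4)** $\operatorname{dist}(x,\Omega)\le K\|v\|^\gamma$ whenever $v\in(A+B)x$ and $\|x-p\|\le1$. Here $K\ge2$ and $\gamma\in(0,1]$.

We first prove two lemmas for the upper bounds, and then two for the lower bounds.

**Lemma 3.1.** *Perform Steps 1 and 3 with any $\delta>0$ and arbitrary unit vectors $e_n$. If $X_n\ne\emptyset$, then $n\le11\Psi_d(R^2/\delta^2)$.*

*Proof.* Put $s=R^2/\delta^2$. Suppose first that $s\le d$, and take $y\in X_n$. For $i\le n$,
$$\|x_i-\delta e_i-y\|^2\le\|x_i-y\|^2-\delta^2.$$
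Hence $n\le s\le\Psi_d(s)/\ln2$.

Now let $s>d$. Fix $i\le n$ and put $D=\{y:\langle e_i,y-x_i\rangle\ge0\}$. For $y\in D$ and $q\in X_i$ we have $\langle e_i,y-q\rangle\ge\delta$, so that
$$\|y-q\|^2\ge\|y-\delta e_i-q\|^2+\delta^2.$$
Consequently,

$$W_{X_i}(y)\le e^{-2}W_{X_i}(y-\delta e_i),\qquad\forall y\in D. \tag{3.2}$$

Outside $D$ we use $W_{X_i}\le W_{X_{i-1}}$ and Lemma 2.1. This gives
$$Z(X_i)\le(1-e^{-1})Z(X_{i-1})+e^{-2}Z(X_i),$$
that is,

$$Z(X_i)\le Z(X_{i-1})/(1+e^{-1}). \tag{3.3}$$

For $a>0$, squaring $\|y-z\|\le\operatorname{dist}(y,X_0)+R$ and using Young's inequality yields
$$\operatorname{dist}(y,X_0)^2\ge\frac{\|y-z\|^2}{1+a}-\frac{R^2}{a}.$$
Thus $Z(X_0)\le e^{2s/a}(1+a)^{d/2}Z_*$. With $a=s/d$ we obtain, for every $s>0$,

$$\ln\big(Z(X_0)/Z_*\big)\le2d+\tfrac12\Psi_d(s). \tag{3.4}$$

Since $Z(X_n)\ge Z_*$ and $d\le\Psi_d(s)/\ln2$, it follows that
$$n\le\frac{2/\ln2+1/2}{\ln(1+e^{-1})}\,\Psi_d(s)\le11\Psi_d(s).\qquad\square$$

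**Lemma 3.2.** *Let $q$ be the zero of $G+B$. If Step 2 produces $(w,v)$ from a point $x$, then $v\in(G+B)w$ and*

$$\|v\|\le4L\|x-q\|,\qquad\|w-q\|\le\tfrac32\|x-q\|. \tag{3.5}$$

*If $\|z-q\|\le R$, then Algorithm 3.1 returns a point within $\eta$ of $q$ after at most*
$$1+11\Psi_d\Big(\frac{LR^2}{\mu\eta^2}\Big)$$
*iterations.*

*Proof.* The inclusion follows from the definition of the resolvent. Since $\|\lambda v-(x-w)\|\le\|x-w\|$, we have $\langle v,x-w\rangle\ge\lambda\|v\|^2/2$. Strong monotonicity then gives

$$\langle v,x-q\rangle\ge\frac{\|v\|^2}{4L}+\mu\|w-q\|^2\ge\sqrt{\mu/L}\,\|v\|\,\|w-q\|. \tag{3.6}$$

This proves the first bound in (3.5). The second follows from $q=J^B_\lambda(q-\lambda Gq)$.

If some $v_n$ vanishes, then $w_n=q$. Otherwise Lemma 3.1 bounds the number of iterations. By (3.6), and by (3.1) with $y=q$,
$$\sqrt{\mu/L}\,\Big\|\sum_i\theta_iw_i-q\Big\|\le\sum_i\theta_i\langle e_i,x_i-q\rangle<\delta.\qquad\square$$

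An *adversary* receives points $y_1,\dots,y_n$ one at a time. After each point it appends finitely many affine functions to a list. Let $h$ be the maximum of the final list. We call the adversary *consistent* if, for every $k$, the value $h(y_k)$ is attained by a function that is on the list at the end of round $k$.

The next lemma is a version of the cube construction of Nemirovski and Yudin [15].

**Lemma 3.3.** *Let $m\ge1$ and $J\ge0$ be integers, and let $R,\delta>0$. Put*
$$n=m(J+1),\qquad M=2\cdot64^J\sqrt m\,\delta/R,\qquad Q=[-R/\sqrt m,R/\sqrt m]^m.$$
*There is a consistent adversary for $n$ points of $\mathbb R^m$, using $M$-Lipschitz functions, such that*

*(i) $h(y_k)\ge\delta$ for every $k\le n$;*

*(ii) $h(c)\le0$ for some $c\in Q$;*

*(iii) $h\le6\cdot64^J\delta$ on $Q$.*

*Proof.* By scaling, assume that $R=\sqrt m$ and $\delta=64^{-J}/2$, so that $M=1$. Put
$$a_j=8^{-j},\qquad b_j=a_j^2/3+a_J^2/6,\qquad c_0=0.$$
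The rounds are divided into levels $j=0,\dots,J$ of $m$ rounds each. In level $j$ we use the coordinates $z=y-c_j$.

In the first round of the level, append the $2m$ functions $b_j+a_j(\pm z_i-a_j)$. In every round of the level, choose an index $i$ not yet used in this level for which $|z_i|$ is largest at the received point. Choose $\sigma_i=\pm1$ with $\sigma_iz_i=|z_i|$ at that point, and append $b_j+a_j\sigma_iz_i$. After $m$ rounds, put $c_{j+1}=c_j-a_j\sigma/2$. Then $\|c_l-c_j\|_\infty\le a_j$ for $l>j$.

Consider a point received in level $j$, with chosen index $i$. At the end of its round, the maximum of the list at this point is at least

$$b_j+a_j\max\{|z_i|,\|z\|_\infty-a_j\}\ge b_J=\delta. \tag{3.7}$$

This proves (i). At the same point, later functions of level $j$ are at most $b_j+a_j|z_i|$. Functions of a level $l>j$ are at most
$$b_l+a_l(\|z\|_\infty+a_j)\le b_l+2a_la_j+a_j(\|z\|_\infty-a_j)_+.$$
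Since $b_j-b_l\ge a_j^2/4\ge2a_la_j$, neither bound exceeds the left side of (3.7). Hence the adversary is consistent.

Let $c=c_{J+1}\in Q$. Every function of level $j$ is at most $b_j-a_j^2/2$ at $c_{j+1}$, and this number is zero for $j=J$. For $j<J$, such a function is at most
$$b_j-a_j^2/2+a_ja_{j+1}=-a_j^2/24+a_J^2/6<0$$
at $c$. This proves (ii). Finally, on $Q$ the functions of level $j$ are at most $b_j+2a_j\le3$, which is (iii). $\square$

We also use this adversary in larger spaces, by identifying $\mathbb R^m$ with the span of the first $m$ coordinate vectors and ignoring the other coordinates.

The next lemma turns a list into an operator. The obvious candidate $I-P_{\operatorname{epi}h}$ is unsuitable, because its values can depend on functions that have not been listed yet. We remove this dependence by adding a skew-symmetric term to the complementarity problem that describes the projection.

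**Lemma 3.4.** *Let $\varphi_1,\dots,\varphi_N$ be $M$-Lipschitz affine functions on a Euclidean space $E$, let $h=\max_i\varphi_i$, and fix $\tau>1+M^2$. One can associate with this ordered list a firmly nonexpansive operator $V$ on $\mathbb R\times E$ with the following properties at every $x=(t,y)$.*

*(i) The first coordinate of $Vx$ is $-\vartheta(x)$, where $\vartheta(x)\ge0$ and $h(y)-t\le\tau\vartheta(x)$.*

*(ii) $Vx=0$ if and only if $t\ge h(y)$.*

*(iii) If $h(y)=\max_{i\le k}\varphi_i(y)$, then $Vx$ equals the value at $x$ of the operator associated with $\varphi_1,\dots,\varphi_k$ and the same $\tau$.*

*Proof.* Put $\ell_i(x)=\varphi_i(y)-t$ and $g_i=\nabla\ell_i=(-1,\nabla\varphi_i)$, so that $\|g_i\|^2<\tau$. Define
$$S_{ij}=\begin{cases}\tau,&j\le i,\\2\langle g_i,g_j\rangle-\tau,&j>i.\end{cases}$$
Every entry of $S$ is at most $\tau$, and

$$\xi^\top S\xi=\Big\|\sum_i\xi_ig_i\Big\|^2+\sum_i(\tau-\|g_i\|^2)\xi_i^2. \tag{3.8}$$

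Thus $S$ is strongly monotone, and the problem

$$\xi\ge0,\qquad S\xi\ge\ell(x),\qquad\xi^\top\big(S\xi-\ell(x)\big)=0 \tag{3.9}$$

has a unique solution. Set $Vx=\sum_i\xi_ig_i$ and $\vartheta(x)=\sum_i\xi_i$.

If $\xi$ and $\xi'$ correspond to $x$ and $x'$, then (3.9) and (3.8) give
$$\begin{aligned}\langle Vx-Vx',x-x'\rangle&=(\xi-\xi')^\top\big(\ell(x)-\ell(x')\big)\\&\ge(\xi-\xi')^\top S(\xi-\xi')\ge\|Vx-Vx'\|^2.\end{aligned}$$
So $V$ is firmly nonexpansive.

Statement (i) follows from $\ell_i(x)\le(S\xi)_i\le\tau\vartheta(x)$. It shows that $Vx=0$ implies $t\ge h(y)$. Conversely, if $t\ge h(y)$, then $\xi=0$ solves (3.9). This proves (ii).

For (iii), solve (3.9) for the first $k$ functions and extend the solution by zeros. For $i>k$, statement (i) for the shorter list gives
$$(S\xi)_i=\tau\sum_{j\le k}\xi_j\ge\max_{j\le k}\ell_j(x)\ge\ell_i(x).$$
Hence the extended vector solves the full problem. $\square$

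Once $\tau$ is fixed, a consistent adversary can therefore answer a call to $V$ at $(t,y)$. It receives $y$, updates its list, and evaluates the operator of the current list. By (iii), all its answers agree with the operator of the final list. If a method makes fewer calls than allowed, we add dummy calls.

**Theorem 3.1.** *Let $d\ge3$ and $0<\varepsilon\le\varepsilon_0$. Under (A1) and (A2), the complexity of finding $w$ with $\operatorname{dist}(0,(A+B)w)\le\varepsilon$ is*
$$\asymp\ d\ln\Big(1+\frac1{d\varepsilon}\Big).$$

*Proof.* Put $s=1/\varepsilon$.

**Upper bound.** We use recursive regularization, an idea taken from [1], with a long first stage. Let $\rho=\min\{1,d\varepsilon\}$, and set
$$\eta_0=1,\qquad\eta_j=4^{-j}\rho\ \ (j\ge1),\qquad\mu_1=\varepsilon,\qquad\mu_j=2^{j-1}\varepsilon/\rho\ \ (j\ge2).$$
Let $k\ge1$ be the first index with $\eta_k\le\varepsilon$. Then

$$4^{k-1}\le\rho/\varepsilon=\min\{s,d\},\qquad\sum_{j\le k}\mu_j\le3,\qquad\mu_j\eta_{j-1}=2^{1-j}\varepsilon. \tag{3.10}$$

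Start with $G_0=A$ and $z_0=0$, and let $q_0\in\Omega$ satisfy $\|q_0\|\le1$. Suppose that $\|z_{j-1}-q_{j-1}\|\le\eta_{j-1}$. Put $G_j=G_{j-1}+\mu_j(I-z_{j-1})$, and let $q_j$ be the zero of $G_j+B$. The point $q_j$ is the image of $z_{j-1}$ under a resolvent of $G_{j-1}+B$. Firm nonexpansiveness gives
$$\|q_j-q_{j-1}\|^2+\|q_j-z_{j-1}\|^2\le\eta_{j-1}^2.$$
Algorithm 3.1, applied to $G_j$ with $L=4$, $\mu=\mu_j$, center $z_{j-1}$ and radius $\eta_{j-1}$, therefore produces $z_j$ with $\|z_j-q_j\|\le\eta_j$.

Finally, apply Step 2 to $G_k$ at $z_k$, obtaining $(w,v)$. By (3.5), $\|v\|\le16\varepsilon$, and for $1\le j\le k$,
$$\|w-z_{j-1}\|\le\tfrac32\eta_k+\sum_{i=j-1}^{k-1}\eta_i\le2\eta_{j-1}.$$
The vector $v-\sum_{j\le k}\mu_j(w-z_{j-1})$ belongs to $(A+B)w$. By (3.10), its norm is at most $20\varepsilon$.

The first stage takes at most $1+11\Psi_d(64s\max\{1,s/d\}^2)$ iterations. Stage $j\ge2$ takes at most $1+704\cdot2^{1-j}\min\{s,d\}$ iterations, and $k\le\min\{s,d\}$. By (2.1), the total is $\lesssim\Psi_d(s)$. Replacing $\varepsilon$ by $\varepsilon/20$ changes only the constant.

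**Lower bound.** Choose $m,J$ by Lemma 2.3 with $\Lambda=4096$. Use Lemma 3.3 with $R=1$ and $\delta=6$, and Lemma 3.4 with $E=\mathbb R^{d-1}$ and $\tau=2M^2$. Put
$$\alpha=1/\tau,\qquad A=\tfrac12(V+\alpha I),\qquad B=0.$$
Since $4M^2=576\cdot4096^Jm\le s$, we have $\varepsilon\le\alpha/2$.

The operator $A$ is firmly nonexpansive and $(\alpha/2)$-strongly monotone. Its zero is $q=J^V_{1/\alpha}(0)$. Since $V(0,c)=0$, firm nonexpansiveness of the resolvent gives $\|q\|\le\|c\|\le1$. Thus (A1) and (A2) hold.

Suppose that $x=(t,y)$ satisfies $\|Ax\|\le\varepsilon$. Then $\|x-q\|\le1$, so $\|x\|\le2$ and $\|Vx\|\le3\alpha$. Lemma 3.4(i) gives $h(y)\le5$.

If a method makes at most $n-1$ calls, we pass its output to the adversary in round $n$. There $h\ge6$, so the method fails. The complexity is therefore at least $n=m(J+1)\gtrsim\Psi_d(s)$. $\square$

**Theorem 3.2.** *Let $d\ge3$ and $0<\varepsilon\le\varepsilon_0$. Under (A1)–(A4), the complexity of finding $x$ with $\|x-p\|\le\varepsilon$ is*
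$$\asymp\ d\ln\Big(1+\frac1d\Big(\frac K{\varepsilon^2}\Big)^{1/\gamma}\Big),$$
*with constants depending only on $\gamma$ and $\kappa$. The lower bound holds even if $A$ is firmly nonexpansive, $B$ is the normal cone of a known product of intervals, and $f$ is a known affine mapping.*

*Proof.* Put $s=(K/\varepsilon^2)^{1/\gamma}$.

**Upper bound.** For $0<\alpha\le1/2$, the operator $A+\alpha(I-f)$ is $2$-Lipschitz and $\alpha(1-\kappa)$-strongly monotone. Let $q_\alpha$ be the zero of its sum with $B$. Monotonicity of $A+B$ gives $\langle q_\alpha-f(q_\alpha),q_\alpha-p\rangle\le0$. Using also $p=P_\Omega f(p)$ and (A3), we get
$$\begin{aligned}(1-\kappa)\|q_\alpha-p\|^2&\le\langle f(p)-p,q_\alpha-p\rangle\\&\le\langle f(p)-p,q_\alpha-P_\Omega q_\alpha\rangle\le(1-\kappa)\operatorname{dist}(q_\alpha,\Omega).\end{aligned}$$
In particular $\|q_\alpha-p\|\le1$, and hence $\|q_\alpha-f(q_\alpha)\|\le2$. By (A4),

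$$\|q_\alpha-p\|^2\le K(2\alpha)^\gamma. \tag{3.11}$$

Put $\eta_j=2^j\varepsilon$ and $\alpha_j=4^j/(2s)$. Let $l$ be the first index with $\eta_l\ge1/2$. Then $4^l\le\varepsilon^{-2}\le s$. For $j\le l$ we therefore have $\alpha_j\le1/2$, and (3.11) gives $\|q_{\alpha_j}-p\|\le\eta_j$.

Call a point *$j$-accurate* if it lies within $2\eta_j$ of $p$. The origin is $l$-accurate. Given an $i$-accurate point and $j<i$, use that point as the center in Algorithm 3.1, with $G=A+\alpha_j(I-f)$, $R=3\eta_i$ and $\eta=\eta_j$. The result is $j$-accurate, and the number of iterations is at most

$$1+11\Psi_d\Big(\frac{36\cdot4^{i-2j}s}{1-\kappa}\Big). \tag{3.12}$$

Let $k$ be the first index in $\{0,\dots,l\}$ with $4^{-k}s\le d$, and let $k=l$ if there is none. Lower the index from $l$ to $k$ one unit at a time. By (3.12), the stage ending at index $j$ costs $\lesssim4^{-j}s$. These stages, if there are any, cost $\lesssim\min\{s,d\}$ in total.

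If $k\ge1$, pass from $k$ to $0$ in a single stage. Here $4^k<4s/d$, so by (3.12) and (2.1) this stage costs $\lesssim\Psi_d(s)$. We obtain a point within $2\varepsilon$ of $p$. It remains to replace $\varepsilon$ by $\varepsilon/2$.

**Lower bound.** We construct two problems that give the same answers and have distant viscosity solutions.

Choose $m,J$ by Lemma 2.3 with $\Lambda=2^{18/\gamma}$. Write $x=(t,y,\zeta)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. Use the adversary of Lemma 3.3 in the variable $y$, with $R=\varepsilon$ and $\delta=96\varepsilon^2$. Thus $M=192\cdot64^J\sqrt m\,\varepsilon$.

Before the first round, put the two functions $12\varepsilon(\pm\zeta-4\varepsilon)$ on the list. After all $n$ rounds, choose a sign $\sigma$ and append
$$6\varepsilon(4\varepsilon-\sigma\zeta).$$
All listed functions are $M$-Lipschitz. Considering separately $|\zeta|\le12\varepsilon$ and $|\zeta|>12\varepsilon$, we see that
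$$6\varepsilon(4\varepsilon-\sigma\zeta)\le\max\{\delta,\,12\varepsilon(|\zeta|-4\varepsilon)\}.$$
By Lemma 3.3(i), consistency is preserved for either sign. Denote the maximum of the enlarged list by $h_\sigma$.

Let $A_\sigma$ be the operator of Lemma 3.4 for this list, with $\tau=\max\{2,4M^2\}$. Put $u=(-\tfrac12,0,0)$ and
$$C=[0,\infty)\times Q\times[-4\varepsilon,4\varepsilon],\qquad B=N_C,\qquad f(x)=\kappa x+(1-\kappa)u.$$
A method making at most $n$ calls receives the same answers for both signs, so it returns the same point.

We first verify (A4). Let $x\in C$ and $v\in(A_\sigma+N_C)x$. Every vector in $N_C(x)$ has nonpositive first coordinate, so $\vartheta(x)\le\|v\|$. Hence the solution set is $\Omega_\sigma=C\cap\operatorname{epi}h_\sigma$. Increasing $t$ keeps a point in $C$. Lemmas 3.3(iii) and 3.4(i) therefore give
$$\operatorname{dist}(x,\Omega_\sigma)\le(h_\sigma(y,\zeta)-t)_+\le\min\{\tau\|v\|,\beta\}\le\tau^\gamma\beta^{1-\gamma}\|v\|^\gamma,$$
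where $\beta=576\cdot64^J\varepsilon^2$.

If $\tau=2$, then $M\le1$ and $\beta\le3\varepsilon\le1$, so $\tau^\gamma\beta^{1-\gamma}\le2\le K$. If $\tau=4M^2$, then $\beta\le\tau/m$, and
$$\tau^\gamma\beta^{1-\gamma}\le\tau m^{\gamma-1}\le2^{18(J+1)}m^\gamma\varepsilon^2\le s^\gamma\varepsilon^2=K.$$
Thus (A4) holds, even without the restriction $\|x-p\|\le1$.

Next we locate the viscosity solution. By the form of $f$, it is $p_\sigma=P_{\Omega_\sigma}u$. Write $p_\sigma=(t_\sigma,y_\sigma,\zeta_\sigma)$. The point $(0,c,4\sigma\varepsilon)$ belongs to $\Omega_\sigma$ and $\|c\|\le\varepsilon$, so
$$\|p_\sigma\|^2+t_\sigma+\tfrac14=\|p_\sigma-u\|^2\le\tfrac14+17\varepsilon^2.$$
Since $t_\sigma\ge0$, this verifies (A2) and (A3). It also gives
$$6\varepsilon(4\varepsilon-\sigma\zeta_\sigma)\le t_\sigma\le17\varepsilon^2,$$
and hence $\sigma\zeta_\sigma\ge7\varepsilon/6$. Thus $\|p_{+1}-p_{-1}\|>2\varepsilon$, and the method fails on one of the two problems. The complexity exceeds $n=m(J+1)\gtrsim\Psi_d(s)$. $\square$

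**Remark 3.1.** If $T$ is nonexpansive, then $(I-T)/2$ is monotone and $1$-Lipschitz. Conversely, $I-A$ is nonexpansive for the operator in the lower bound of Theorem 3.1. So, for $d\ge3$ and $\varepsilon\le\varepsilon_0$, finding $x$ with $\|x-Tx\|\le\varepsilon$ has complexity $\asymp\Psi_d(1/\varepsilon)$ over nonexpansive mappings of $\mathbb R^d$ with a fixed point in the unit ball. This sharpens the residual bound of [10] and supplies a matching lower bound.

**Remark 3.2.** Let $\gamma=1$ and $K=2$. On the problems just constructed, the iteration (1.2) with $\lambda_n=1/2$ satisfies
$$\operatorname{dist}(x_{n+1},\Omega)^2\le\operatorname{dist}(x_n,\Omega)^2-\tfrac34\|x_n-w_n\|^2$$
by [21]. The global error bound gives $\operatorname{dist}(x_n,\Omega)\le7\|x_n-w_n\|$. From any starting point in the unit ball, it therefore comes within $\varepsilon$ of $\Omega$ in $O(\ln(1/\varepsilon))$ steps, independently of $d$.

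For $\varepsilon\le\min\{\varepsilon_0,1/d\}$, coming within $\varepsilon$ of $p$ takes order $d\ln(1/\varepsilon)$ calls in the worst case. This lower bound applies to (1.3) under every deterministic rule for choosing its parameters from the observed data.

## 4. Applications

### 4.1. Variational inequality problem over the solution set

We now replace $I-f$ by a merely monotone operator $F$, whose evaluations also count as calls. Accuracy at the upper level is measured by the gap function used in [6, 18].

**Theorem 4.1.** *Let $d\ge3$ and $0<\varepsilon_1\le\varepsilon_2\le\varepsilon_0$. Assume (A1), and let the domain of $B$ lie in the unit ball. Let $F$ be monotone and $1$-Lipschitz, with $\|Fx\|\le1$ on that ball. The complexity of finding $w$ with*
$$\operatorname{dist}(0,(A+B)w)\le\varepsilon_1,\qquad\sup_{q\in\Omega}\langle Fq,w-q\rangle\le\varepsilon_2$$
*is $\asymp\Psi_d\big(1/(\varepsilon_1\varepsilon_2)\big)$.*

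*Proof.* Put $\alpha=\varepsilon_1/2$. The operator $(A+\alpha F+B)/2$ has a zero in the unit ball. Theorem 3.1, with tolerance $\alpha\varepsilon_2/4$, yields at the stated cost a point $w$ such that $\|v+\alpha Fw\|\le\alpha\varepsilon_2/2$ for some $v\in(A+B)w$. Then $\|v\|\le\varepsilon_1$, and for $q\in\Omega$,
$$\alpha\langle Fq,w-q\rangle\le\langle v+\alpha Fw,w-q\rangle\le\alpha\varepsilon_2.$$

For the lower bound, use Lemma 2.3 with $s=1/(\varepsilon_1\varepsilon_2)$ and $\Lambda=4096$, and Lemma 3.3 with $R=1/2$ and $\delta=4\varepsilon_2$. Then $M^2<\varepsilon_2/\varepsilon_1$, so Lemma 3.4 applies with $\tau=2\varepsilon_2/\varepsilon_1$. Take
$$A=V,\qquad F\equiv(1,0),\qquad B=N_C,\qquad C=[0,\tfrac12]\times\{y:\|y\|\le\tfrac12\}.$$

Since $(0,c)\in\Omega$, a correct output $w=(t,y)$ has $t\le\varepsilon_2<1/2$. Vectors in $N_C(w)$ then have nonpositive first coordinate, so $\vartheta(w)\le\varepsilon_1$. Hence $h(y)\le t+\tau\varepsilon_1\le3\varepsilon_2<\delta$. As in Theorem 3.1, such an output requires at least $n$ calls. $\square$

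### 4.2. Convex minimization problem

Let $C$ be a known closed convex set. Let $g:\mathbb R^d\to\mathbb R$ be convex, and suppose that it attains its minimum $g_*$ over $C$ at a point $q_*$ of the unit ball. A call now returns the value and a subgradient of $g$.

The lower bounds below follow the arguments of [15] and the local smoothing technique of [8]. The upper bounds use the potential $Z$. Acceleration was combined with cutting planes in a different way in [5].

**Theorem 4.2.** *Let $d\ge3$ and $0<\varepsilon\le\varepsilon_0$. In the worst case over $g$ and $C$, the complexity of finding $x\in C$ with $g(x)-g_*\le\varepsilon$ is*

*(a) $\asymp\Psi_d(\varepsilon^{-2})$ if $g$ is $1$-Lipschitz;*

*(b) $\asymp\Psi_d(\varepsilon^{-1/2})$ if $\nabla g$ is $1$-Lipschitz.*

*Proof.* **Part (a).** The function $\hat g=g+\operatorname{dist}(\cdot,C)$ is convex and $2$-Lipschitz, and $g(P_Cx)\le\hat g(x)$. Perform Steps 1 and 3 on the unit ball with $\delta=\varepsilon/2$, taking for $e_n$ a normalized subgradient of $\hat g$ at $x_n$. Stop if a subgradient vanishes.

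As long as $\hat g(x_n)>g_*+\varepsilon$, the point $q_*$ remains in $X_n$. By Lemma 3.1, after $\lesssim\Psi_d(\varepsilon^{-2})$ calls the projection onto $C$ of the best point found is a correct output.

For the lower bound, use Lemma 2.3 with $s=\varepsilon^{-2}$ and $\Lambda=4096$, and Lemma 3.3 with $R=1$ and $\delta=2\varepsilon$. Then $M\le1$. Take $C=\mathbb R^d$ and $g=\max\{h,0\}$. Answer each call with the value and gradient of the first maximizing function on the list. An output produced after at most $n-1$ calls has $g\ge2\varepsilon$, whereas $g(c)=0$.

**Part (b), upper bound.** Put $s=\varepsilon^{-1/2}$ and $\Delta=2/d^2$. If $\varepsilon\ge\Delta$, Lemma 2.2(ii) and (2.1) suffice. Otherwise, $d$ accelerated steps give $y\in C$ with $g(y)-g_*\le\Delta$. Fix $\ell_0=g(y)-\Delta$ and $\delta^2=\varepsilon d/2$.

We localize the minimizer and the optimal value together. We maintain a point $y\in C$, its value $b=g(y)$, and a closed convex set $X\subset\mathbb R^{d+1}$ containing $\{q_*\}\times[g_*,\infty)$. Initially $X$ is the product of the unit ball and $[\ell_0,\infty)$. Let $X(\ell)$ be its section at height $\ell$, and put
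$$W(q,\ell)=W_{X(\ell)}(q)\,(b-\varepsilon/2-\ell)_+^d,$$
with $W=0$ on empty sections. Since $\operatorname{dist}(q,X(\ell))$ is jointly convex, $W$ is log-concave. Denote its integral by $\mathcal Z$. As long as $b-g_*>\varepsilon$,

$$\mathcal Z\ge Z_*\frac{(\varepsilon/2)^{d+1}}{d+1}. \tag{4.1}$$

We may therefore stop if $\mathcal Z=0$. Otherwise let $(z,\hat\ell)$ be the barycenter of $W$, and put $r=b-\hat\ell\ge\varepsilon/2$. Compute
$$x=y+(z-y)/d,\qquad y^+=P_C(x-\nabla g(x)),\qquad v=x-y^+.$$
By Lemma 2.2(i), the affine function $\varphi(q)=g(y^+)+\langle v,q-x\rangle+\|v\|^2/2$ is at most $g$ on $C$. If $v=0$, then $y^+$ is optimal and we return it. Otherwise there are two cases.

*Case 1: $g(y^+)\le b-r/(2d)$.* Replace $y$ by $y^+$. The weight $W$ does not increase anywhere. On $\{\ell\ge\hat\ell\}$ it is multiplied by at most $(1-1/(2d))^d\le e^{-1/2}$. By Lemma 2.1, $\mathcal Z$ is multiplied by at most $1-(1-e^{-1/2})/e<0.9$.

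*Case 2: $g(y^+)>b-r/(2d)$.* From $\varphi(z)=d\varphi(x)-(d-1)\varphi(y)$ and $\varphi(y)\le b$ we obtain
$$\varphi(z)-\hat\ell\ge\tfrac r2+\tfrac d2\|v\|^2\ge\delta\|v\|.$$
Intersect $X$ with $\{(q,\ell):\varphi(q)\le\ell\}$. Every remaining point satisfies
$$\langle v,q-z\rangle\le\ell-\hat\ell-\delta\|v\|.$$
On the half-space $\{\langle v,q-z\rangle\ge\ell-\hat\ell\}$, inequality (3.2) therefore holds in each section, with the unit vector $v/\|v\|$. This half-space contains the barycenter. The proof of (3.3) shows that $\mathcal Z$ is multiplied by at most $1/(1+e^{-1})<0.9$.

Initially $\mathcal Z\le Z(X_0)\Delta^{d+1}/(d+1)$, where $X_0$ is the unit ball. By (3.4) and (4.1), the number of steps for which $b-g_*>\varepsilon$ is
$$\lesssim d+\Psi_d(2s^2/d)+d\ln(4s^2/d^2)\lesssim\Psi_d(s).$$
Here we used (2.1) and $s>d/\sqrt2$. After this many steps we return $y$.

**Part (b), lower bound.** Use Lemma 2.3 with $s=\varepsilon^{-1/2}$ and $\Lambda=128$. Use Lemma 3.3 with $R=1$ and $\delta=(32\cdot4096^Jmn)^{-1}$, so that $4nM^2=\delta/2$.

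Subtract $3kM^2$ from the functions appended in round $k$, and put the zero function at the start of the list. Call the resulting maximum $\tilde h$. Take $C=\mathbb R^d$ and
$$g(y)=\min_q\big\{\tilde h(q)+\tfrac12\|q-y\|^2\big\}.$$
Then $g$ is convex, $\nabla g$ is $1$-Lipschitz, and $g\ge0=g(c)$.

By consistency and the subtracted constants, functions appended after round $k$ do not affect $\tilde h$ within distance $3M/2$ of $y_k$. The proximal point of an $M$-Lipschitz convex function lies within $M$ of its argument. Hence $g(y_k)$ and $\nabla g(y_k)$ are determined at the end of round $k$. Moreover,
$$g(y_k)\ge\tilde h(y_k)-\frac{M^2}2\ge\delta-4nM^2=\frac1{64\cdot4096^Jm^2(J+1)}>\varepsilon,$$
because $128^{J+1}m\le\varepsilon^{-1/2}$. Treating the output as the last point, we conclude that at least $n\gtrsim\Psi_d(s)$ calls are needed. $\square$

## 5. Conclusions

For $d\ge3$ and small tolerances, the deterministic oracle complexity of the normalized problem (1.1) has order $d\ln(1+s/d)$. The parameter $s$ is $1/\varepsilon$ for the residual and $(K/\varepsilon^2)^{1/\gamma}$ for the viscosity solution under (A3) and (A4). This limits what any deterministic choice of inertial, relaxation and viscosity parameters can achieve, and Tseng's step attains the limit when it is used to generate cuts.

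The lower bounds do not cover randomized methods or dimensions one and two. The upper bounds use the problem constants and do not count the work of computing barycenters, so no claim about running time is made.
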